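# Minimax Regret Bounds for Adaptive Control of the Linear Quadratic Regulator with a Small Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of adaptive Linear Quadratic Regulator (LQR) control grows as the closed loop approaches instability. Suppose the system has $n$ states and $p$ inputs, and a stabilizing controller is given whose value matrix has norm at most $H$. We present a polynomial time algorithm whose regret is, with high probability and up to logarithms,
$$p\sqrt{\kappa T}+\min\{p\,\kappa^{2/3}T^{1/3},\ \sqrt{np\,\kappa T}\},\qquad \kappa=nH^3,$$
plus a start-up cost quadratic in $H$. We prove a matching lower bound for all horizons beyond a threshold linear in $H$. In that range, this determines the minimax regret jointly in $n$, $p$, $H$ and $T$. When $n\gg p$, the known asymptotic dependence on dimension becomes correct only at $T\approx nH^3$, after a phase in which the minimax regret grows like $T^{1/3}$.

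## 1 Introduction

Adaptive LQR is a basic model of learning to control from a single trajectory. Dean et al. [6] gave the first polynomial time method with sublinear regret at high probability. If the powers of the optimal closed loop decay like $C_\star\rho_\star^k$, their bound is
$$\widetilde O\Big((n+p)\frac{C_\star^4(1+\|K_\star\|)^4(1+\|B_\star\|)^2J_\star}{(1-\rho_\star)^{16}}\,T^{2/3}\Big).\tag{1.1}$$
They left open both the exponent of $T$ and the dependence on the stability margin. The first has since been settled. The second is usually expressed through the norm of the Riccati solution $P_\star$, and is listed as open in the survey [16]. This paper determines that dependence up to logarithms, together with the dependence on the horizon and on both dimensions.

**Related Work.** The closest results fall into three groups.

*Certainty equivalence:* Mania et al. [11] showed that the optimal controller of an estimated model has excess cost quadratic in the model error, which yields $\widetilde O(\sqrt T)$ regret. Simchowitz and Foster [15] established the rate $\widetilde\Theta(p\sqrt{nT})$ with the system constants held fixed. Their leading term carries the factor $\|P_\star\|^{11/2}$. Later papers treat expected regret [7], logarithmic factors [20], and structured or degenerate models [10, 17]. Frequency domain bounds for Riccati perturbations are studied in [12].

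*Optimism:* The method of Abbasi-Yadkori and Szepesvári [2] has efficient variants [3, 4, 5]. When $\|P_\star\|\le H$, the bounds of Abeille and Lazaric [3] become $\widetilde O((n+p)n^2H^{7/2}\sqrt T)$ for their efficient algorithm and $\widetilde O((nH^3+(n+p)nH^2)\sqrt T)$ for their non-convex one. Both require an accurate initial model.

*Lower bounds and experiment design:* Ziemann and Sandberg [24] proved asymptotic local lower bounds that diverge for weakly controllable systems. Our first hard family follows the same idea. Offline lower bounds appear in [9], and actively designed inputs are analyzed in [18, 19].

**Contributions.** We give an algorithm that (i) attains the optimal exponent $3/2$ of $\|P_\star\|$ in the leading term; (ii) has a start-up cost quadratic in $H$; and (iii) runs in polynomial time, with no further polynomial dependence on $\|A_\star\|$, $\|B_\star\|$ or $\|K_\star\|$.

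We also prove a finite horizon lower bound that matches every horizon-dependent term. It reveals an effect that, to our knowledge, has not been observed before: the minimax regret can exceed the asymptotic expression $p\sqrt{nH^3T}$ by a factor of $\sqrt{n/p}$.

## 2 Problem Statement and Preliminaries

The unknown system is
$$x_{k+1}=A_\star x_k+B_\star u_k+w_k,\qquad x_0=0,\qquad w_k\overset{\text{iid}}{\sim}\mathcal N(0,I),$$
with observed states $x_k\in\mathbb R^n$ and inputs $u_k\in\mathbb R^p$. Put $d=n+p$. The cost matrices are known and satisfy $Q\succeq I$ and $R\succ0$. Any $Q\succ 0$ and noise covariance $\sigma_w^2I$ reduce to this case by scaling. Let $K_\star$ be the optimal gain, $J_\star$ its average cost, and
$$\mathsf{Regret}(T)=\sum_{k=0}^{T-1}(x_k^\top Qx_k+u_k^\top Ru_k-J_\star).$$

The symbols $\lesssim$ and $\asymp$ hide universal constants. The notation $\widetilde O$ also hides powers of the logarithms of $T$, $d$, $1/\delta$, and the numbers $H,b$ of Assumption 3.1.

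### 2.1 Preliminaries: System Responses

As in System Level Synthesis [6, 21], we describe controllers by their closed loop responses. Define
$$z_k=\begin{bmatrix}Q^{1/2}x_k\\R^{1/2}u_k\end{bmatrix},\qquad \Theta=[A_\star Q^{-1/2}\ \ B_\star R^{-1/2}],\qquad E=[Q^{-1/2}\ \ 0].$$
The stage cost is $\|z_k\|^2$, the dynamics are $Ez_{k+1}=\Theta z_k+w_k$, and $\|E\|\le1$. Write $\xi$ for the unit delay and set
$$\mathbf D(\xi)=E-\xi\Theta,\qquad\text{so that}\qquad(\mathbf Dy)_k=Ey_k-\Theta y_{k-1}.$$

For a sequence $y$, let $\|y\|^2=\sum_k\|y_k\|^2$ and $\|y\|_V^2=\sum_ky_k^*Vy_k$. For a matrix function on $|\xi|=1$, let $\|\cdot\|_\infty$ be its largest spectral norm and $\|\cdot\|_2$ its root mean square Frobenius norm. The projection $[\cdot]_+$ keeps the nonnegative powers of $\xi$.

For a stabilizing gain $K$, let
$$N_K=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix},\qquad L_K=A_\star+B_\star K,\qquad\Phi_K=N_K(I-\xi L_K)^{-1}.$$
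Then $\mathbf D\Phi_K=I$. The value matrix and the stationary covariance of $z_k$ are
$$P_K=\sum_{k\ge0}(N_KL_K^k)^\top N_KL_K^k,\qquad Z_K=\sum_{k\ge0}N_KL_K^k(N_KL_K^k)^\top .$$
The average cost is $J(K)=\operatorname{tr}P_K=\|\Phi_K\|_2^2$, and the closed loop gain is $\Gamma(K)=\|\Phi_K\|_\infty\ge1$. A subscript $\star$ refers to $K_\star$. Lemma A.1 shows that $\Gamma(K)\le2\|P_K\|$, so
$$\kappa_\star:=\Gamma_\star^2J_\star\le4n\|P_\star\|^3.$$

Our bounds are stated through the function
$$\mathcal R(\kappa,T)=p\sqrt{\kappa T}+\min\{p\kappa^{2/3}T^{1/3},\sqrt{np\kappa T}\}.$$
Equivalently, $\mathcal R(\kappa,T)\asymp p\sqrt{m(\kappa,T)\,\kappa T}$, where
$$m(\kappa,T)=1+\min\{n/p,(\kappa/T)^{1/3}\}.$$

## 3 Algorithm and Guarantees

Each epoch of Algorithm 1 has two passes of length $t$. The first builds a probing signal adaptively. The second replays that signal under fresh noise and supplies the estimate used for synthesis.

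Within a pass, time runs from $0$ to $t$. With $\lambda=b^{-2}$, the estimate at time $s$ is
$$V_s=\lambda I+\sum_{t/4\le k<s}z_kz_k^\top,\qquad\widehat\Theta_s=\Big(\sum_{t/4\le k<s}x_{k+1}z_k^\top\Big)V_s^{-1},\qquad\widehat{\mathbf D}_s=E-\xi\widehat\Theta_s .$$
Let $\iota(t)=\lceil c_0\log(2dbHt/\delta)\rceil$, where $c_0$ is a large universal constant.

---

**Algorithm 1: Certainty equivalence with designed probes**

*Input:* a gain $K_0$, bounds $H$ and $b$, and $\delta\in(0,1)$.

Set $\Gamma_0=\lceil2H\rceil$ and $J_0=nH$. Let $t_0$ be the least power of two such that $t\ge2dH\iota(t)^6$ for all $t\ge t_0$. For $i=0,1,\dots$:

1. Set $t=t_i=2^it_0$, $\iota=\iota(t)$, $K=K_i$, $\Gamma=\Gamma_i$, $\ell=2\Gamma\iota$, $\kappa_i=\Gamma_i^2J_i$, $m_i=m(\kappa_i,t)$, and
$$\eta^2=\min\Big\{\frac1{d\iota^3},\ \Gamma\sqrt{\frac{m_i}{J_it}}\Big\}.$$

2. *Design pass.* Play $u_k=Kx_k+\nu_k$ for $t$ steps, with $\nu_k=0$ unless set as follows. At times $s=t/2,\ t/2+\ell,\dots$, look for a sequence $y$ in $\mathbb R^d$, supported on $\{1,\dots,\Gamma\}$, with
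$$\|y\|_{V_s^{-1}}^2>\eta^2\big(\|\widehat{\mathbf D}_sy\|^2+\|y\|^2/\Gamma^2\big).\tag{3.1}$$
If there is none, stop testing. Otherwise, scale $y$ so that $\|y\|_{V_s^{-1}}=2$ and write $y_j=(Q^{1/2}x'_j,R^{1/2}u'_j)$. Apply the *probe* $\nu_{s+j-1}=u'_j-Kx'_j$ for $j=1,\dots,\Gamma$.

3. *Replay pass.* Play $u_k=Kx_k+\nu_k$ for $t$ more steps, with the same $\nu$. Let $\widehat\Theta$ be the final estimate of this pass.

4. *Synthesis.* Let $K_{i+1}$ be the optimal gain of the model $\widehat\Theta$, and $\widehat\Phi$ its response on that model. Set $J_{i+1}=\|\widehat\Phi\|_2^2$ and choose an integer $\Gamma_{i+1}\in[\iota\|\widehat\Phi\|_\infty,\,2\iota\|\widehat\Phi\|_\infty]$.

Revert permanently to $K_0$ if a pass requests more than $d\iota+1$ probes, if $\widehat\Theta$ is not stabilizable, or if $\Gamma_{i+1}>2\iota^2H$.

---

The test (3.1) is a symmetric generalized eigenvalue problem of size $d\Gamma\le t$. Each epoch also solves one Riccati equation and approximates one $\mathcal H_\infty$ norm within a constant factor. The running time is therefore polynomial.

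### 3.1 Regret Upper Bounds

**Assumption 3.1.** The gain $K_0$ is stabilizing, $\|P_{K_0}\|\le H$, and $\max\{1,\|\Theta\|\}\le b$.

The number $b$ enters only through logarithms, so a crude value suffices. Neither $T$ nor $\kappa_\star$ has to be known.

**Theorem 3.2.** *Under Assumption 3.1, the following holds with probability at least $1-\delta$. Every $K_i$ is stabilizing, $J(K_i)\le16J_\star$ for $i\ge1$, and for all $T\ge1$,*
$$\mathsf{Regret}(T)\le\widetilde O\Big(\mathcal R(\kappa_\star,T)+d^2H^2+\min\{d/p,\ \Gamma_\star^{2/3}\}\,d^2\Gamma_\star^2\Big).$$

For large $T$ the leading term is $p\,\Gamma_\star\sqrt{J_\star T}\le2p\sqrt{n\|P_\star\|^3T}$. To compare with (1.1), take $Q=I$ and $R=I$. Then $\Gamma_\star\le C_\star(1+\|K_\star\|)/(1-\rho_\star)$, so for every $T$,
$$\mathcal R(\kappa_\star,T)\lesssim\sqrt{pd}\;\frac{C_\star(1+\|K_\star\|)}{1-\rho_\star}\sqrt{J_\star T}.$$

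The proof rests on the following tradeoff. The test (3.1) finds a cheap, nearly feasible trajectory that the data do not yet cover. A probe costs $O(\Gamma^2/\eta^2)$, and $\widetilde O(pm_i)$ probes suffice to cover all such trajectories. The next controller then has excess cost about $p\eta^2J_\star$ per step. Our choice of $\eta$ balances $pm_i\Gamma^2/\eta^2$ against $tp\eta^2J_\star$. Appendices A–D give the proof.

### 3.2 Regret Lower Bounds and Minimax Rates

The lower bound holds already for open loop stable systems. Fix $Q=I$, $R=I$ and $K_0=0$. Let $\mathcal C_H$ consist of the systems satisfying Assumption 3.1 with $b=3$, and define
$$\mathcal M(T)=\inf_{\text{policies}}\ \sup_{\mathcal C_H}\ \mathbb E\,\mathsf{Regret}(T).$$
Policies may be randomized and may know $H$ and $T$.

**Theorem 3.3.** *There is a universal $c_1$ such that, for all $n,p$, all $H\ge c_1$ and all $T\ge c_1Hd/p$,*
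$$\mathcal M(T)\gtrsim\min\{\min(n,p)HT,\ \mathcal R(nH^3,T)\}.$$

**Corollary 3.4.** *Let $H\ge c_1$.*

*(a) If $n\le p$ and $T\ge2c_1H$, then $\mathcal M(T)=\widetilde\Theta(\min\{nHT,\ p\sqrt{nH^3T}\})$.*

*(b) For all $n,p$ and all $T\ge c_1Hd^6/(np^4)$, we have $\mathcal M(T)=\widetilde\Theta(\mathcal R(nH^3,T))$.*

For fixed $n>p$ and large $H$, the range in (b) contains three phases.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le p^3H^3/n^2$ | $n\sqrt{pH^3T}$ |
| $p^3H^3/n^2\le T\le nH^3$ | $p\,n^{2/3}H^2\,T^{1/3}$ |
| $T\ge nH^3$ | $p\sqrt{nH^3T}$ |

The extra phases arise because one input can act on several groups of slow modes at different frequencies, and the coupling to each group must be learned separately. Process noise also excites these couplings. As $T$ grows, it reveals enough that fewer groups can remain hidden.

## 4 Conclusions and Future Work

We determined, up to logarithms, how the minimax regret of adaptive LQR depends on the horizon, the two dimensions and the norm of the value matrix.

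Some cases remain open. For $n\gg p$, our bounds need not match below the threshold in Corollary 3.4(b). We assume $Q\succ0$ and a static initial controller, whereas [6] allows semidefinite $Q$ and dynamic controllers. Unlike the method of [15], our algorithm takes the bounds $H$ and $b$ as input.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
2. Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
3. M. Abeille, A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. ICML, 2020.
4. M. Bartos, B. Lee, L. Treven, A. Krause, F. Dörfler, M. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938.
5. A. Cohen, T. Koren, Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
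6. S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. arXiv:1805.09388.
7. Y. Jedra, A. Proutiere. Minimal expected regret in linear quadratic control. arXiv:2109.14429.
8. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
9. B. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637.
10. Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
11. H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
12. R. Newton, L. Balzano, P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515.
13. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
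14. A. Zygmund. *Trigonometric Series.* Cambridge University Press, 1959.
15. M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
16. A. Tsiamis, I. Ziemann, N. Matni, G. Pappas. Statistical learning theory for control: a finite sample perspective. arXiv:2209.05423.
17. L. Vignola, M. Zeilinger, B. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
18. A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. COLT, 2020.
19. A. Wagenmaker, M. Simchowitz, K. Jamieson. Task-optimal exploration in linear dynamical systems. ICML, 2021.
20. F. Wang, L. Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. arXiv:2202.05799.
21. Y.-S. Wang, N. Matni, J. Doyle. A system level approach to controller synthesis. IEEE Trans. Automat. Control, 2019.
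22. P.-Å. Wedin. Perturbation theory for pseudo-inverses. BIT, 1973.
23. H. Wynn. The sequential generation of D-optimum experimental designs. Ann. Math. Statist., 1970.
24. I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## A Background on System Responses

The lemmas in this appendix apply to any stabilizable system, including an estimated one.

**Lemma A.1.** *Let $K$ be stabilizing and $\Gamma\ge\Gamma(K)$. Omitting the subscript $K$:*

*(a) $\Gamma(K)\le2\|P\|$.*

*(b) $\|NL^k\|\le2\Gamma e^{-k/(3\Gamma)}$.*

*(c) $\Phi\Phi^*\preceq12\Gamma Z$ on the unit circle.*

*(d) $\sum_{j<k}NL^j(NL^j)^\top\succeq Z/2$ for $k\ge4\Gamma$.*

*Proof.* Put $\mathbf S=(I-\xi L)^{-1}=E\Phi$, so $\|\mathbf S\|\le\Gamma(K)$ on the closed unit disc. Since $N^\top N=P-L^\top PL$ and $\xi L\mathbf S=\mathbf S-I$, on the circle we have $\Phi^*\Phi=\mathbf S^*P+P\mathbf S-P$. This gives (a).

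Let $r=1+1/(2\Gamma)\ge e^{1/(3\Gamma)}$. For $|\xi|\le1$,
$$\Phi(r\xi)=\Phi(\xi)\big(rI-(r-1)\mathbf S(\xi)\big)^{-1},$$
and the last factor has norm at most $2$. Cauchy's estimate gives (b). Parseval's identity gives $\sum_kr^{2k}\|v^*NL^k\|^2\le4v^*Zv$. Now (c) follows from Cauchy–Schwarz and $\sum_kr^{-2k}\le3\Gamma$. Finally, (d) follows from $4r^{-2k}\le4e^{-8/3}<1/2$. ∎

Let $N_u=[0;R^{1/2}]$. For $y=(Q^{1/2}x,R^{1/2}u)$ and $\nu=u-Kx$, we have $\mathbf Dy=(I-\xi L_K)x-\xi B_\star\nu$. Therefore
$$y=\Phi_K\mathbf Dy+(N_u+\xi\Phi_KB_\star)\nu.\tag{A.1}$$
The last term is the noise-free closed loop response to the added input $\nu$. Define
$$\Psi=R+B_\star^\top P_\star B_\star,\qquad\Lambda y=\Psi^{1/2}(u-K_\star x),\qquad\mathbf U=(N_u+\xi\Phi_\star B_\star)\Psi^{-1/2}.$$
Note that $\mathbf U$ has only $p$ columns.

**Lemma A.2.** *We have $I=\Phi_\star\mathbf D+\mathbf U\Lambda$, $\mathbf D\mathbf U=0$ and $\mathbf U^*\mathbf U=I$. Every stable causal $\mathbf G$ with $\mathbf D\mathbf G=0$ satisfies $[\mathbf G^*\Phi_\star]_+=0$. For stabilizing $K$,*
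$$\Phi_K=\Phi_\star+\mathbf U\Lambda\Phi_K,\qquad J(K)-J_\star=\|\Lambda\Phi_K\|_2^2.$$

*Proof.* The first identity is (A.1), and the second follows from $\mathbf DN_u=-\xi B_\star$. The Riccati equation gives
$$\|y\|^2+(\Theta y)^\top P_\star\Theta y=x^\top P_\star x+\|\Lambda y\|^2 .$$
Sum this along the noise-free trajectory $\Phi_\star x+\mathbf Uv$, for square summable causal $v$. Since $\Lambda\Phi_\star=0$ and $\Lambda\mathbf U=I$, its squared norm is $x^\top P_\star x+\|v\|^2$. Polarization yields $\mathbf U^*\mathbf U=I$ and $[\mathbf U^*\Phi_\star]_+=0$. The remaining claims follow by applying the first identity to $\mathbf G$ and to $\Phi_K$. ∎

The next lemma uses the classical logarithmic bound on the $L^1$ norm of the Dirichlet kernel [14].

**Lemma A.3.** *If $K$ is stabilizing and $\Gamma(K)\le\Gamma$, then $\Gamma_\star\lesssim\Gamma\log(e\Gamma)$.*

*Proof.* By Lemma A.2, $\Phi_\star=\Phi_K-\mathbf U\mathbf Y$ with $\mathbf Y=[\mathbf U^*\Phi_K]_+$. The coefficients of $\mathbf Y$ are $Y_k=\sum_{j\ge0}U_j^\top N_KL_K^{j+k}$, where $\|U_j\|\le1$. Hence $\|Y_k\|\lesssim\Gamma^2e^{-k/(3\Gamma)}$.

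For some $k_0\lesssim\Gamma\log(e\Gamma)$, the terms with $k\ge k_0$ have total norm at most $1$. The other terms form the convolution of $\mathbf U^*\Phi_K$ with $\sum_{k<k_0}\xi^k$ on the circle. This kernel has $L^1$ norm $O(\log(ek_0))$, and $\|\mathbf U^*\Phi_K\|_\infty\le\Gamma$. ∎

## B Synthesis Results

The response $\Phi_\star$ is the causal right inverse of $\mathbf D$ with least norm. We perturb it in the manner of a pseudo-inverse [22]. Define the seminorm
$$\mathcal L(\Delta)=\|\mathbf U^*\Delta^\top\Phi_\star^*\Phi_\star\|_2+\|\mathbf U^*\Phi_\star\Delta\Phi_\star\|_2.$$

**Theorem B.1.** *Let $\widehat\Theta=\Theta+\Delta$ and $\Gamma\ge\Gamma_\star$. Suppose that*
$$\|\Delta v\|\le\gamma\big(\|\mathbf D(\xi)v\|+\|v\|/\Gamma\big)\qquad\text{for all }|\xi|=1,\ v\in\mathbb C^d,\tag{B.1}$$
*where $\gamma\log(e\Gamma_\star)$ is below a small universal constant. Then $\widehat\Theta$ is stabilizable. Its optimal gain $\widehat K$ and model response $\widehat\Phi$ satisfy:*

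*(a) $\|\widehat\Phi\|_2^2\le4J_\star$ and $\|\widehat\Phi\|_\infty\lesssim\Gamma_\star\log(e\Gamma_\star)$.*

*(b) $\widehat K$ stabilizes $\Theta$, with $J(\widehat K)\le4\|\widehat\Phi\|_2^2$ and $\Gamma(\widehat K)\le2\|\widehat\Phi\|_\infty$.*

*(c) With $\alpha=\gamma\sqrt{J_\star}+\Gamma\|\Delta\Phi_\star\|_2$,*
$$\sqrt{J(\widehat K)-J_\star}\lesssim\mathcal L(\Delta)+\gamma\alpha.$$

*Proof.* Condition (B.1) gives $\|\Delta\Phi_\star\|_\infty\le2\gamma$ and $\|\Delta\mathbf U\|_\infty\le\gamma/\Gamma$. We have
$$I-\xi\widehat\Theta N_\star=(I-\xi\Delta\Phi_\star)(I-\xi L_\star),$$
and both factors are invertible on the closed unit disc. Thus $K_\star$ stabilizes $\widehat\Theta$, with response $\widetilde\Phi=\Phi_\star(I-\xi\Delta\Phi_\star)^{-1}$. Moreover,
$$\|\widetilde\Phi\|_2\le2\sqrt{J_\star},\qquad\|\widetilde\Phi\|_\infty\le2\Gamma_\star,\qquad\|\widetilde\Phi-\Phi_\star\|_\infty\le4\gamma\Gamma.$$
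Optimality of $\widehat K$ and Lemma A.3, applied to $\widehat\Theta$, give (a).

Next, $\mathbf D\widehat\Phi=I+\xi\Delta\widehat\Phi$. By (B.1) and (a),
$$\|\Delta\widehat\Phi\|_\infty\le\gamma\big(1+\|\Delta\widehat\Phi\|_\infty+O(\log(e\Gamma_\star))\big),$$
so $\|\Delta\widehat\Phi\|_\infty\le1/2$. The same factorization shows that $\widehat K$ stabilizes $\Theta$, with $\Phi_{\widehat K}=\widehat\Phi(I+\xi\Delta\widehat\Phi)^{-1}$. This proves (b).

Put $\mathbf Y=\Lambda\widehat\Phi$. Lemma A.2 gives $J(\widehat K)-J_\star\le4\|\mathbf Y\|_2^2$ and
$$\widehat\Phi-\Phi_\star=\xi\Phi_\star\Delta\widehat\Phi+\mathbf U\mathbf Y.\tag{B.2}$$
The causal function $\mathbf G=\mathbf U+\xi\widetilde\Phi\Delta\mathbf U$ satisfies $(E-\xi\widehat\Theta)\mathbf G=0$. Lemma A.2 for $\widehat\Theta$ therefore gives $[\mathbf G^*\widehat\Phi]_+=0$. Multiplying (B.2) by $\mathbf U^*$ and projecting, we obtain
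$$\mathbf Y=-\big[\bar\xi\,\mathbf U^*\Delta^\top\widetilde\Phi^*\widehat\Phi+\xi\,\mathbf U^*\Phi_\star\Delta\widehat\Phi\big]_+.\tag{B.3}$$

Let $a=\Gamma\|\Delta\widehat\Phi\|_2$. Equations (B.3) and (B.2) imply
$$\|\mathbf Y\|_2\le4\gamma\sqrt{J_\star}+a,\qquad\Gamma\|\Delta(\widehat\Phi-\Phi_\star)\|_2\le2\gamma a+\gamma\|\mathbf Y\|_2.$$
Thus $a\le\Gamma\|\Delta\Phi_\star\|_2+3\gamma a+4\gamma^2\sqrt{J_\star}$, and so $a\lesssim\alpha$. It follows that
$$\|\widehat\Phi-\Phi_\star\|_2\lesssim\alpha,\qquad\Gamma\|\Delta(\widehat\Phi-\Phi_\star)\|_2\lesssim\gamma\alpha.$$

Now replace $\widetilde\Phi$ and $\widehat\Phi$ by $\Phi_\star$ in (B.3). The second term changes by $O(\gamma\alpha)$. The first changes by at most
$$\frac\gamma\Gamma\big(\|\widetilde\Phi-\Phi_\star\|_\infty\|\widehat\Phi\|_2+\Gamma\|\widehat\Phi-\Phi_\star\|_2\big)\lesssim\gamma\alpha.$$
This proves (c). ∎

## C Estimation

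Fix epoch $i$ and condition on its past. Call the epoch *regular* if $K$ is stabilizing and, with $x$ the state at its start,
$$\max\{\Gamma(K),\Gamma_\star\}\le\Gamma\le2\iota^2H,\qquad J(K)\le4J_i\le16nH,\qquad\|x\|^2\le25\iota nH.$$
Since $P_\star\preceq P_{K_0}$, we have $J_\star\le nH$ and $\Gamma_\star\le2H$, and epoch $0$ is regular.

Throughout this appendix the epoch is assumed regular. The choices of $t_0$ and $\eta$ then give
$$t\ge d\Gamma\iota^4,\qquad t\ge J_i\iota^2,\qquad\frac{\Gamma\iota}t\le\eta^2\le\frac1{d\iota^3}.\tag{C.1}$$
In particular, $d\iota+1$ slots of length $\ell$ fit in a quarter of a pass.

We use three conventions. Let $X=2dbHt/\delta$, so that $\iota\ge c_0\log X$.

- Implicit constants do not depend on $c_0$. Hence $O(\iota^{-1/2})$ and $O(\log X/\iota)$ can be made smaller than any fixed constant.
- An event is *likely* if its conditional failure probability is at most $X^{-10}$. Fewer than twenty such events are used per epoch.
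- A term is *negligible* if its norm is at most $X^{-100}$. This includes anything bounded by $X^{O(1)}e^{-\iota/3}$. Since $\lambda\ge X^{-2}$, such terms are also harmless in the norms $\|\cdot\|_{V_s^{-1}}$.

We drop the subscript $K$. In each pass, write
$$z_k=z_k^w+z_k^x+\bar z_k$$
for the responses to the noise of that pass, to its initial state, and to $\nu$. The process $z^w$ does not depend on the probes. By Lemma A.1(b), $z^x$ is negligible after time $\ell$.

### C.1 Concentration within one pass

**Lemma C.1.** *Let $\mu_k$ be deterministic and $s\in[t/2,t]$. Put*
$$V=\lambda I+\sum_{t/4\le k<s}(\mu_k+z_k^w)(\mu_k+z_k^w)^\top,\qquad\bar V=\mathbb EV.$$
*Then $\bar V\succeq\lambda I+\sum_{t/4\le k<s}\mu_k\mu_k^\top+tZ/8$, and it is likely that*
$$\|\bar V^{-1/2}V\bar V^{-1/2}-I\|\lesssim\sqrt{d\iota\Gamma/t}.$$
*In that event, $\bar V/2\preceq V\preceq2\bar V$.*

*Proof.* The first claim is Lemma A.1(d). Fix $v$ with $v^\top\bar Vv=1$. As a function of the noise, $(v^\top Vv)^{1/2}$ has second moment $1$. Its squared Lipschitz constant is at most
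$$\|v^\top\Phi\|_\infty^2\le12\Gamma v^\top Zv\le96\Gamma/t.$$
Apply Gaussian concentration and take a union bound over a $1/4$-net with at most $9^d$ points. The last claim follows from (C.1). ∎

Each $z^w_k$ is centered Gaussian with covariance at most $Z$, where $Z$ has rank $n$ and trace $J(K)$. Also, $(\sum_{k<s}\|z_k^w\|^2)^{1/2}$ is $\Gamma$-Lipschitz in the noise. It is therefore likely that, for all $k,s\le t$,
$$\|z_k^w\|^2\le\iota J(K),\qquad z_k^wz_k^{w\top}\preceq n\iota Z,\qquad\sum_{k<s}\|z_k^w\|^2\le\big(\sqrt{sJ(K)}+\Gamma\sqrt\iota\big)^2.\tag{C.2}$$

We also use the self-normalized inequality [1, Theorem 1]. For a fixed unit vector $e$, with probability at least $1-\delta'$ and simultaneously for all $s$,
$$\Big\|\sum_{t/4\le k<s}(e^\top w_k)z_k\Big\|_{V_s^{-1}}^2\le\log\det(V_s/\lambda)+2\log(1/\delta').$$
Take a $1/2$-net in $e$ and use $\sqrt\lambda\|\Theta\|\le1$. It is then likely that
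$$\|(\widehat\Theta_s-\Theta)V_s^{1/2}\|\le O(\sqrt{d\iota})\le\frac1{2\eta}\tag{C.3}$$
at every time $s$ at which $\|V_s\|\le X^{O(1)}$.

### C.2 The design pass

The probing rule is a greedy design in the spirit of [23], and we count probes by determinant doubling, as in [2]. The additional step is to show that process noise accounts for everything outside a subspace of dimension $ph$, with $h$ as below.

**Lemma C.2.** *Let $h=\lceil\iota\Gamma^2/(\eta^2t)\rceil$. On likely events, testing stops after $j\le\iota\min\{d,ph\}$ probes, and $\|\bar z\|^2\lesssim j\Gamma^2/\eta^2$. The response $\bar z$ is negligible outside the $j$ probing slots. At the stopping time $s$,*
$$\|v\|_{V_s^{-1}}\le10\eta\big(\|\mathbf D(\xi)v\|+\|v\|/\Gamma\big)\qquad\text{for all }|\xi|=1,\ v\in\mathbb C^d.\tag{C.4}$$

*Proof.* Assume (C.2), (C.3), and the bound $V_{t/2}\succeq tZ/16$ supplied by Lemma C.1.

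*Size of a probe.* Suppose $y$ is selected at time $s$, and $\|V_s\|\le X^{O(1)}$. By (3.1), $\|y\|\le2\Gamma/\eta$ and $\|\widehat{\mathbf D}_sy\|\le2/\eta$. Then (C.3) gives $\|\mathbf Dy\|\le3/\eta$. By (A.1), the response to the probe is a time shift of
$$\zeta=y-\Phi\mathbf Dy,\qquad\|\zeta\|\le5\Gamma/\eta.$$
By Lemma A.1(b), $\zeta$ is negligible after its slot. The response to $j$ probes thus has squared norm $O(j\Gamma^2/\eta^2)$. Together with (C.2), this maintains $\|V_s\|\le X^{O(1)}$ by induction, with a fixed exponent.

*Each probe doubles the determinant.* By Lemma A.1(c) and (C.1),
$$\|\zeta-y\|_{V_s^{-1}}\lesssim\sqrt{\Gamma/t}\,/\eta\le\iota^{-1/2}.$$
By (C.2), the sum of $\|z_k^w\|^2_{V_{t/2}^{-1}}$ over one slot is $O(\ell n\iota/t)=O(\iota^{-2})$. Since $\|y\|_{V_s^{-1}}=2$, the observed data satisfy $\sum_{s\le k<s+\ell}\|z_k\|_{V_s^{-1}}^2\ge1$. Hence $\det V_{s+\ell}\ge2\det V_s$.

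*Counting probes.* Suppose that $j$ probes have been applied, where $1\le j\le d\iota+1$. Let $\bar z$ be their response and $\bar x=E\bar z$, both zero at negative times. Define
$$f_k=\frac1h\sum_{r=0}^{h-1}NL^r\bar x_{k-r}.$$
For $r<h$, the vector $\bar x_k-L^r\bar x_{k-r}$ lies in the range of $[B_\star,LB_\star,\dots,L^{h-2}B_\star]$. Since $\bar z_k=N\bar x_k+N_u\nu_k$, all the vectors $\bar z_k-f_k$ lie in one subspace of dimension at most $ph$.

The matrix $W=[N,NL,\dots,NL^{h-1}]$ satisfies $WW^\top\preceq Z\preceq16V_{t/2}/t$. Therefore
$$\|f\|_{V_{t/2}^{-1}}^2\le\frac{16}{th^2}\sum_k\sum_{r<h}\|\bar x_{k-r}\|^2\lesssim\frac{j\Gamma^2}{th\eta^2}\le\frac j\iota.$$

Split $z_k=(\bar z_k-f_k)+(f_k+z_k^w+z_k^x)$. This gives
$$V_{t/2}^{-1/2}V_{t/2+j\ell}V_{t/2}^{-1/2}\preceq I+M_1+M_2,$$
where $M_1,M_2\succeq0$ satisfy
$$\operatorname{rank}M_1\le\min\{d,ph\},\qquad\|M_1\|\le X^{O(1)},\qquad\operatorname{tr}M_2\lesssim j/\iota.$$
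By concavity of the log determinant,
$$j\log2\le\log\det(I+M_1)+\operatorname{tr}M_2\lesssim\min\{d,ph\}\log X+j/\iota.$$
For large $c_0$ this forces $j\le\iota\min\{d,ph\}$. In particular, the cap on probes is never reached.

*Coverage at stopping.* The reverse of (3.1) now holds for all real $y$, hence for all complex $y$. Take $y_k=\chi_k\bar\xi^kv$ with $\chi_k=\sin(\pi k/(\Gamma+1))$ for $0\le k\le\Gamma+1$. Then
$$(\widehat{\mathbf D}_sy)_k=\bar\xi^k\big(\chi_{k-1}\widehat{\mathbf D}_s(\xi)v+(\chi_k-\chi_{k-1})Ev\big),$$
and $\sum_k(\chi_k-\chi_{k-1})^2\le(\pi/\Gamma)^2\sum_k\chi_k^2$. Thus
$$\|v\|_{V_s^{-1}}\le\eta\big(\|\widehat{\mathbf D}_s(\xi)v\|+(1+\pi)\|v\|/\Gamma\big).$$
By (C.3), $\eta\|\widehat{\mathbf D}_s(\xi)v\|\le\eta\|\mathbf D(\xi)v\|+\|v\|_{V_s^{-1}}/2$. Rearranging gives (C.4). ∎

At the end of either pass, $z^x$ and $\bar z$ are negligible. By (C.2), the final state has norm at most $\sqrt{\iota J(K)}+1\le5\sqrt{\iota nH}$.

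### C.3 The replay pass and the next epoch

**Proposition C.3.** *With conditional probability at least $1-\delta/t$, the conclusions of Lemma C.2 hold, (C.2) holds in both passes, and epoch $i+1$ is regular. Moreover, $\Gamma_{i+1}\le\iota^2\Gamma_\star$, $J_{i+1}\le4J_\star$, and*
$$t\,\big(J(K_{i+1})-J_\star\big)\le\widetilde O\big(\mathcal R(\kappa_i,t)+m_id^2\Gamma_i^2\big).\tag{C.5}$$

*Proof.* *Transferring coverage.* Lemma C.1 with $\mu=0$ shows that the matrix $V_s$ in (C.4) is likely to be at most a constant times
$$\lambda I+\sum_{t/4\le k<t}\bar z_k\bar z_k^\top+tZ.$$
Condition on the design pass. In the replay, $\mu=\bar z+z^x$ is deterministic. Let $V$ be the final design matrix of the replay and $\bar V$ its conditional mean. Since $z^x$ is negligible after time $t/4$, Lemma C.1 shows that $\bar V$ is at least a constant times the displayed matrix. Thus (C.4) holds for $\bar V$, up to a constant.

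In particular, $\|\bar V^{-1/2}\mathbf U\|_\infty\lesssim\eta/\Gamma$. Also, $\|\bar V^{-1/2}\Phi_K\|_2^2=\operatorname{tr}(\bar V^{-1}Z)\le8n/t$. Put $\sigma=\eta\sqrt{J_i}+\Gamma\sqrt{n/t}$. Using $\Phi_\star=\Phi_K-\mathbf U\Lambda\Phi_K$ and $\|\Lambda\Phi_K\|_2^2\le J(K)$, we obtain
$$\Gamma\sqrt{J_\star}\,\|\bar V^{-1/2}\mathbf U\|_\infty+\Gamma\|\bar V^{-1/2}\Phi_\star\|_2\lesssim\sigma.\tag{C.6}$$

*The estimation error.* Let $G=(\sum_{t/4\le k<t}w_kz_k^\top)\bar V^{-1/2}$. For fixed $F\in\mathbb R^{n\times d}$, the Gaussian exponential martingale gives
$$\mathbb E\exp\Big(\langle F,G\rangle-\tfrac12\sum_{t/4\le k<t}\|F\bar V^{-1/2}z_k\|^2\Big)\le1.$$
Consequently,
$$\mathbb E\big[\mathbf 1\{V\preceq2\bar V\}\,e^{\langle F,G\rangle}\big]\le e^{\|F\|_F^2}.\tag{C.7}$$
A net argument shows that $\|G\|\lesssim\sqrt{d\iota}$ is likely.

Next consider the quadratic form
$$\mathcal Q(G)=\|\mathbf U^*\bar V^{-1/2}G^\top\Phi_\star^*\Phi_\star\|_2^2+\|\mathbf U^*\Phi_\star G\bar V^{-1/2}\Phi_\star\|_2^2.$$
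Its trace is the average over the circle of
$$\|\bar V^{-1/2}\mathbf U\|_F^2\,\|\Phi_\star^*\Phi_\star\|_F^2+\|\mathbf U^*\Phi_\star\|_F^2\,\|\bar V^{-1/2}\Phi_\star\|_F^2.$$
Since $\mathbf U$ has $p$ columns, (C.6) bounds this trace by $O(p\sigma^2)$. By (C.7), it is likely that all $nd$ coordinates of $G$ in an orthonormal eigenbasis of $\mathcal Q$ are $O(\sqrt\iota)$. In that event,
$$\mathcal L(G\bar V^{-1/2})\lesssim\sqrt{p\iota}\,\sigma.$$

The error $\Delta=\widehat\Theta-\Theta$ satisfies
$$\Delta\bar V^{1/2}=(G-\lambda\Theta\bar V^{-1/2})(\bar V^{-1/2}V\bar V^{-1/2})^{-1}=:G+G'.$$
Lemma C.1 and (C.1) give $\|G'\|\lesssim1+d\iota\sqrt{\Gamma/t}\le1+d\iota\eta$ and $\|\Delta\bar V^{1/2}\|\lesssim\sqrt{d\iota}$. By (C.6), $\mathcal L(G'\bar V^{-1/2})\lesssim\|G'\|\sigma$.

*Synthesis.* Coverage for $\bar V$ now yields (B.1) with $\gamma=O(\eta\sqrt{d\iota})=O(1/\iota)$. Since $\log(e\Gamma_\star)\le\iota/c_0$, Theorem B.1 applies. By (C.6), $\alpha\lesssim\sqrt{d\iota}\,\sigma$. Hence
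$$J(K_{i+1})-J_\star\lesssim(p\iota+d^2\iota^2\eta^2)(\eta^2J_i+n\Gamma^2/t).$$
The definition of $\eta$ gives $\eta^2J_it\le\sqrt{m_i\kappa_it}$, $\eta^4J_it\le m_i\Gamma^2$ and $d\eta^2\le1$. These imply (C.5).

Parts (a) and (b) of Theorem B.1 give
$$J(K_{i+1})\le4J_{i+1}\le16J_\star,\qquad\Gamma(K_{i+1})\le\Gamma_{i+1}\le\iota^2\Gamma_\star.$$
Lemma A.3, applied to $K_{i+1}$, gives $\Gamma_\star\lesssim\|\widehat\Phi\|_\infty\log X$, and so $\Gamma_\star\le\Gamma_{i+1}$. The state bound was checked after Lemma C.2. Thus epoch $i+1$ is regular. ∎

## D Regret Decomposition and Analysis

*Proof of Theorem 3.2.* Since $\sum_i\delta/t_i\le\delta$, Proposition C.3 holds in every epoch with probability at least $1-\delta$. On this event the algorithm never reverts, and the claims about the gains $K_i$ follow.

*Probing cost.* We bound the quantity $j\Gamma^2/\eta^2$ from Lemma C.2. If $\eta^2=1/(d\iota^3)$, it is $\widetilde O(d^2\Gamma^2)$. Otherwise $\Gamma^2/\eta^2=\sqrt{\kappa_it/m_i}$, and there are two cases:

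- If $m_i=1+n/p$, then $d=pm_i$.
- Otherwise $m_i\ge(\kappa_i/t)^{1/3}$, so $h\le1+\iota\sqrt{\kappa_i/(m_it)}\le2\iota m_i$.

In both cases $j\le2\iota^2pm_i$. Therefore
$$\|\bar z\|^2\le\widetilde O\big(\mathcal R(\kappa_i,t_i)+d^2H^2\big).$$

*Cost of a pass.* If the pass starts at $x$, then $\|z^x\|^2\le J(K)\|x\|^2=\widetilde O(d^2H^2)$. The sequence $g=z^x+\bar z$ is negligible outside a set $\mathcal T$ of at most $(d\iota+1)\ell$ times. For every $s\le t$,
$$\sum_{k<s}\|z_k\|^2\le\sum_{k<s}\|z_k^w\|^2+\sum_{k\in\mathcal T}\|z_k^w\|^2+2\|g\|^2+1.$$
By (C.2), the first sum is at most $sJ(K)+\widetilde O(\sqrt{\kappa_it}+H^2)$, and the second is $\widetilde O(d^2H^2)$. Any initial segment of epoch $i$ therefore has regret at most
$$2t_i\big(J(K_i)-J_\star\big)+\widetilde O\big(\mathcal R(\kappa_i,t_i)+d^2H^2\big).\tag{D.1}$$

*Summing over epochs.* We have $t_0=\widetilde O(dH)$. Hence the first term of (D.1) is $\widetilde O(d^2H^2)$ for $i\le1$, and so is $\mathcal R(\kappa_0,t_0)\lesssim\sqrt{pd\kappa_0t_0}$. For $i\ge2$, bound the first term by (C.5) for epoch $i-1$.

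Every epoch $i\ge1$ that starts before time $T$ has $t_i\le T$, $\Gamma_i=\widetilde O(\Gamma_\star)$ and $\kappa_i=\widetilde O(\kappa_\star)$. Since $t_i\ge J_i$, it also has $m_i\le\min\{d/p,\ 1+\Gamma_i^{2/3}\}$. Summing over these $O(\log T)$ epochs completes the proof. ∎

## E Lower Bound

We first bound what a learner can gain on one block of slow modes. We then build systems in which the optimal controller gains more, on many blocks at once.

### E.1 One block

Fix $q\ge1$, $\tau\ge2$ and $\varepsilon>0$. Put $\rho=\sqrt{1-1/\tau}$, so $1/(1-\rho)\le2\tau$, and put $r=12\varepsilon(\sqrt q+\sqrt p)$. Let $\Pi$ be the law of a $q\times p$ matrix $F$ with independent $\mathcal N(0,\varepsilon^2)$ entries, conditioned on $\|F\|\le r$.

Before conditioning, $\mathbb E\|F\|\le r/12$ and $\mathbb E\|F\|_F^4\le3(pq\varepsilon^2)^2$. The Markov and Cauchy–Schwarz inequalities then give
$$\mathbb E_\Pi\|F\|_F^2\ge pq\varepsilon^2/2.\tag{E.1}$$
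Also, $\|F\|_F^2\le\min(p,q)r^2\lesssim pq\varepsilon^2$ on the support of $\Pi$.

**Lemma E.1.** *Let $M$ be $\rho$ times an orthogonal matrix, let $F\sim\Pi$, and let*
$$y_{k+1}=My_k+F\phi_k+w_k,\qquad y_0=0.$$
*Here $\phi_k\in\mathbb R^p$ is any function of $y_0,\dots,y_k$ and of side information independent of $(F,w)$. If $T\ge\tau$ and $\varepsilon^2(q+p)\tau^2$ is below a small universal constant, then*
$$\mathbb E\sum_{k<T}(\|y_k\|^2+\|\phi_k\|^2)\ge Tq\tau-q\tau^2-O(pq^2\tau^6T^2\varepsilon^6).$$

*Proof.* We may assume that $\mathcal E=\mathbb E\sum_{k<T}\|\phi_k\|^2$ is finite. Let $\bar F_k$ be the posterior mean of $F$ at time $k$, and put $\bar F=\bar F_{T-1}$.

*Information.* We control $\bar F$ through mutual information, as in [13]. By the Brascamp–Lieb inequality [8], a density equal to $e^{-\|F\|_F^2/(2\varepsilon^2)}$ times a log-concave function has covariance at most $\varepsilon^2I$. Every posterior has this form. The chain rule therefore bounds the mutual information $\mathcal I$ between $F$ and the data by
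$$\mathcal I\le\tfrac12\sum_{k<T}\mathbb E\|(F-\bar F_k)\phi_k\|^2\le\tfrac12q\varepsilon^2\mathcal E.$$
Exponential tilts of $\Pi$ have the same form, and $\Pi$ is centered. Hence $\log\mathbb E_\Pi e^{\langle S,F\rangle}\le\varepsilon^2\|S\|_F^2/2$ for all $S$. The Donsker–Varadhan inequality gives $\mathbb E\|\bar F\|_F^2\le2\varepsilon^2\mathcal I$. Thus
$$\mathbb E\|\bar F\|_F^2\le q\varepsilon^4\mathcal E,\qquad\mathbb E\|\bar F\|_F^4\lesssim pq^2\varepsilon^6\mathcal E.\tag{E.2}$$

*Cost.* Put $\tau_k=\tau(1-\rho^{2(T-1-k)})$. Unrolling the recursion for $\mathbb E\|y_k\|^2$ and dropping the terms $\|F\phi_k\|^2$ gives
$$\mathbb E\sum_{k<T}\|y_k\|^2\ge Tq\tau-q\tau^2+2\Xi,\qquad\Xi=\mathbb E\sum_{k<T}\tau_k\langle My_k,\bar F\phi_k\rangle.$$
We could replace $F$ by $\bar F$ because $y_k$ and $\phi_k$ are functions of the data.

Split $y=y^w+y^\phi$ into its responses to $w$ and $\phi$, so $\|y^\phi\|\le2\tau r\|\phi\|$. Let $Y$ be the matrix with columns $y_0^w,\dots,y_{T-1}^w$. Since $\|\bar F\|\le r$,
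$$|\Xi|\le2\tau^2r^2\mathcal E+\tau\,\mathbb E\big[\|\bar F\|_F\|Y\|\|\phi\|\big].$$
For a unit vector $e$, the variable $\|e^\top Y\|$ has mean at most $\sqrt{T\tau}$ and is $2\tau$-Lipschitz in $w$. Gaussian concentration, a net, and $T\ge\tau$ give $\|Y\|\le O(\tau\sqrt q)+\Omega$, where $\Omega\ge0$ and $\mathbb E\Omega^4\lesssim(T\tau)^2$. By Hölder's inequality and (E.2),
$$|\Xi|\lesssim\varepsilon^2(q+p)\tau^2\,\mathcal E+(pq^2\tau^6T^2\varepsilon^6)^{1/4}\mathcal E^{3/4}.$$
The smallness assumption and Young's inequality yield $2|\Xi|\le\mathcal E+O(pq^2\tau^6T^2\varepsilon^6)$. Adding $\mathcal E$ to the cost proves the lemma. ∎

### E.2 Proof of Theorem 3.3

Set $\tau=H/9$ and $\kappa=nH^3$. For a block size $q\le n$, choose
$$\varepsilon^2=c_2\min\Big\{\frac1{(q+p)\tau^2},\frac1{\sqrt{q\tau^3T}}\Big\},$$
and define
$$\mathcal G=pq\tau^3T\varepsilon^2=c_2\min\Big\{\frac{pq}{p+q}\tau T,\ p\sqrt{q\tau^3T}\Big\}.$$
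For small $c_2$, Lemma E.1 applies, its last term is at most $\mathcal G/200$, and $2\tau r\le1$. For large $c_1$, the assumption on $T$ gives $q\tau^2\le\mathcal G/200$. Thus the expected cost of a block is at least
$$Tq\tau-\mathcal G/100.\tag{E.3}$$
To bound $J_\star=\operatorname{tr}P_\star$, we use that $e^\top P_\star e$ is the least noise-free cost from the initial state $e$.

**Direct coupling.** Take $q=n$, $A_\star=\rho I$ and $B_\star=F\sim\Pi$. These systems lie in $\mathcal C_H$. From a coordinate vector $e$, an input sequence $u$ costs at most
$$\tau+2\langle g,u\rangle+3\|u\|^2,\qquad g_k=\tau\rho^{k+1}F^\top e.$$
Taking $u=-g/3$ and summing over $e$ gives $J_\star\le n\tau-\tau^3\|F\|_F^2/6$. By (E.1) and (E.3),
$$\mathcal M(T)\gtrsim\mathcal G\gtrsim\min\{\min(n,p)HT,\ p\sqrt{\kappa T}\}.\tag{E.4}$$

Let $m=\lfloor c_3\min\{n/p,(\kappa/T)^{1/3}\}\rfloor$ for a small universal $c_3$. If $m=0$, then $\mathcal R(\kappa,T)\asymp p\sqrt{\kappa T}$. If $T<n$, the minimum in (E.4) is its first entry. In either case (E.4) proves the theorem. Assume from now on that $m\ge1$ and $T\ge n$, which also gives $m\le c_3H$.

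**Coupling through a delay line.** Set $h=2m+1$ and $q=2\lfloor n/(4m)\rfloor$. For small $c_3$,
$$h\le\tau/5,\qquad ph\le n/2,\qquad q\ge p,\qquad n/4\le mq\le n/2.$$
The state contains a delay line $s=(s^1,\dots,s^h)$ with $s^j\in\mathbb R^p$, and blocks $y^1,\dots,y^m\in\mathbb R^q$. Any remaining coordinates have zero dynamics and no input.

Put $\theta_a=2\pi a/h$ and $c_{aj}=\sqrt{2/h}\cos(j\theta_a)$. Let $M_a$ be $\rho$ times a direct sum of $q/2$ planar rotations through $\theta_a$. Draw $F_1,\dots,F_m$ independently from $\Pi$. Omitting the noise, the dynamics are
$$s^1_{k+1}=u_k/\sqrt h,\qquad s^{j+1}_{k+1}=s^j_k,\qquad y^a_{k+1}=M_ay^a_k+F_a\phi^a_k,\qquad\phi^a_k=\sum_{j=1}^hc_{aj}s^j_k.$$
The rows of $(c_{aj})$ are orthonormal, so $\sum_a\|\phi^a_k\|^2\le\|s_k\|^2$.

*Membership in $\mathcal C_H$.* We have $\|A_\star\|\le2$ and $\|B_\star\|\le1$. The zero-input trajectory from $(y,s)$ has norm at most
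$$\sqrt\tau\|y\|+\sqrt h\|s\|+\sqrt\tau\,hr\|s\|\le3\sqrt\tau\,\|(y,s)\|.$$
Hence $\|P_{K_0}\|\le9\tau=H$.

*The optimal cost.* From rest, an input $u$ produces a delay line trajectory of norm $\|u\|$ and a $y$-trajectory of norm at most $2\tau r\|u\|\le\|u\|$. From a coordinate vector $e$ of block $a$, the cost is therefore at most $\tau+2\langle g,u\rangle+3\|u\|^2$, where now
$$g_k=\tau F_a^\top\psi_a(M_a)M_a^{k+1}e,\qquad\psi_a(\omega)=h^{-1/2}\sum_{j=1}^hc_{aj}\omega^j.$$
The matrix $\psi_a(M_a)$ equals $|\psi_a(\rho e^{\mathrm i\theta_a})|$ times an orthogonal matrix, and
$$\operatorname{Re}\psi_a(\rho e^{\mathrm i\theta_a})=\frac{\sqrt2}h\sum_{j=1}^h\rho^j\cos^2(j\theta_a)\ge\frac{\rho^h}{\sqrt2}.$$
Since $\rho^{2h+2}\ge1/2$, we get $\sum_e\|g\|^2\ge\tau^3\|F_a\|_F^2/4$. Taking $u=-g/3$, block $a$ contributes at most $q\tau-\tau^3\|F_a\|_F^2/12$ to $J_\star$.

For coordinate vectors of the delay line, use zero input. The line empties within $h$ steps. By Cauchy–Schwarz, these vectors contribute at most $ph^2+\tau h^2\sum_a\|F_a\|_F^2$ in total. Let $n'$ be the number of remaining coordinates. As $h\le\tau/5$,
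$$J_\star\le mq\tau+ph^2+n'-\frac{\tau^3}{24}\sum_a\|F_a\|_F^2.\tag{E.5}$$

*The learner's cost.* Apply (E.3) to each block. The side information consists of the learner's random seed, the other matrices $F_{a'}$, and all noise outside that block. Since $\|s_k\|^2\ge\sum_a\|\phi_k^a\|^2$, the total expected cost is at least
$$m(Tq\tau-\mathcal G/100)+(T-1)n'.$$

Combine this with (E.1), (E.5) and $n'\le4mq\le m\mathcal G/200$. We obtain
$$\mathcal M(T)\ge m\mathcal G/200-9Tpm^2,\qquad m\mathcal G\gtrsim\min\{mpHT,\ p\sqrt{m\kappa T}\}.$$
The ratios of $Tpm^2$ to the two entries of this minimum are at most $c_3$ and $c_3^{3/2}$. For small $c_3$ the subtracted term is absorbed. Finally, $p\sqrt{m\kappa T}\asymp\mathcal R(\kappa,T)$, which proves the theorem. ∎

### E.3 Proof of Corollary 3.4

We first convert Theorem 3.2 into an expected bound on $\mathcal C_H$, where $\kappa_\star\le4nH^3$ and $\Gamma_\star\le2H$. Let $\bar c$ be $nHT$ plus the resulting regret bound. Run Algorithm 1, but switch permanently to zero input if the proposed step would take the total cost above $\bar c$.

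On the event of Theorem 3.2, no switch occurs. In all cases, the state at a switch has norm at most $3\sqrt{\bar c}+\max_{k<T}\|w_k\|$. The total cost is therefore $O(H\bar c+H^2\sum_{k<T}\|w_k\|^2)$. Take $\delta=(dHT)^{-c}$ for a large constant $c$. By Cauchy–Schwarz, the failure event contributes $O(1)$ in expectation. Hence
$$\mathcal M(T)\le\widetilde O\big(\mathcal R(nH^3,T)+d^3H^2/p\big).$$
Zero input also gives $\mathcal M(T)\le nHT$.

For (a), we have $\mathcal R(nH^3,T)\asymp p\sqrt{nH^3T}$. If $T\le p^2H/n$, then $nHT$ is the smaller of the two rates. Otherwise $d^3H^2/p\lesssim p\sqrt{nH^3T}$. Theorem 3.3 matches both cases.

For (b), the condition on $T$ gives $d^3H^2/p\lesssim p\sqrt{nH^3T}$. It also gives $T\ge c_1Hd/p$ and $T\ge Hd^3/(np)$. The last inequality implies
$$\min(n,p)HT\ge\frac{np}{d}HT\ge\sqrt{pd\,nH^3T}\gtrsim\mathcal R(nH^3,T).$$
Theorem 3.3 now supplies the matching lower bound. ∎
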